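\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\en}{\mathrm{H}}
\newcommand{\tv}{D_{TV}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fo}{\mathsf{o}}
\newcommand{\fe}{\mathsf{e}}
\newcommand{\fn}{\mathsf{n}}
\newcommand{\fd}{\mathsf{d}}

\title{Many Stimuli, False Consensus, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
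\maketitle

\begin{abstract}
In a false consensus, Bayesian agents agree without having aggregated their information. Kong's Gestalt complexity measures the worst false consensus of an information structure. It is additive over independent stimuli when each stimulus has its own agents. This paper asks what happens when the same agents observe all the stimuli. Our main result is that no algorithm can decide whether a finite information structure stays free of false consensus for every number of independent copies, even with three agents and a target that takes $25$ values per copy. From a set of Wang tiles we build a structure whose $m$-fold product has an exact false consensus if and only if the tiles admit a periodic tiling of area at most $2^m$. In the same structure, approximate agreement implies approximate accuracy, uniformly in $m$, if and only if the tiles do not tile the plane. Correlation among the signals is the source of the difficulty: when signals are independent and agents may randomize, the Gestalt complexity of exact consensus is additive and the question is decidable.
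\end{abstract}

\section{Introduction}

Two agents each hold a bit and want to predict the XOR of the two bits. The bits are independent, and each equals $1$ with probability $2/3$. Because the bits are biased, an agent who has not revealed her bit always knows something about the XOR that the public does not. Now give the agents two independent instances, and let each announce that her two bits differ. This is von Neumann's trick for making a fair coin \cite{vonneumann}. Neither agent has anything left to say about the two XORs, although together they know both. They have reached a false consensus, which no deterministic conversation about one instance could produce.

Kong \cite{kong} uses false consensus to model multistable perception. The components of a stimulus are held by agents who communicate about a target, and a stable perception is a consensus among them. The \emph{Gestalt complexity} of an information structure is the largest amount of information that a consensus can leave unaggregated. Low complexity leads to a single interpretation. Kong also proves a direct-sum property: the complexities of independent stimuli add up. In that result, each stimulus comes with a fresh set of agents. A perceiver who faces several objects, however, uses the same senses on all of them, just as the same players hold all the inputs in the direct-sum problems of communication complexity \cite{kn}.

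This leads to our question: which unambiguous stimuli stay unambiguous when the same agents perceive many of them together?

One might expect a criterion that can be checked on a single copy. Several known conditions ensure that agreement \cite{aumann,gp,aaronson} implies accuracy. They include conditional independence given the target \cite{ks}, rectangle substitutes \cite{fnw}, and weak learnability \cite{collina}. Separability plays a similar role in markets \cite{ostrovsky}. Conditional independence is preserved by taking copies, so it is a sufficient condition for our question. In the XOR example, the second copy only supplies private coins. We show that for independent signals and exact consensus, copies can do nothing more: once agents may randomize, Gestalt complexity is additive.

Our main result is that for correlated signals there is no decidable criterion. Given a set $T$ of Wang tiles, we construct a structure with three agents and a $25$-valued target whose copies behave in one of three ways.

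\begin{center}
\begin{tabular}{lll}
\toprule
& \multicolumn{2}{c}{Gestalt complexity of $m$ copies}\\
The tile set $T$ & exact consensus & $\epsilon$-consensus, $\epsilon>0$\\
\midrule
tiles the plane periodically & grows linearly in $m$ & grows linearly in $m$\\
tiles the plane, but not periodically & $0$ for all $m$ & tends to $\infty$\\
does not tile the plane & $0$ for all $m$ & $\le 2\epsilon$ for all $m$, if $\epsilon\le\epsilon_T$\\
\bottomrule
\end{tabular}
\end{center}

\noindent In the last row, $\epsilon_T>0$ depends only on $T$, and the guarantee has the same form as the one for substitutes. In the first row, a typical stimulus made of many copies is multistable. By the theorems of Berger \cite{berger} and of Gurevich and Koryakov \cite{gk}, no decidable property separates these two rows. In particular, the number of copies needed to create an ambiguity has no computable bound.

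Earlier hardness results on Bayesian communication concern a single finite instance, and so concern decidable problems. Examples are the PSPACE-hardness of reasoning in networks \cite{hazla} and the NP-hardness of designing short protocols \cite{bedaywi}. The closest work in technique is that of Li \cite{li}, who encodes periodic tilings by conditional independence statements and a cardinality constraint. We take from it the idea of expressing a tiling through independence. Li \cite{li2} and K\"uhne and Yashfe \cite{ky} later proved that conditional independence implication is itself undecidable. Those reductions are free to introduce as many variables and independence statements as they need. A consensus among three agents provides only three statements, namely that each signal is independent of the target. The main work is to make these three statements synchronize an unbounded number of copies, with errors that do not grow with the number of copies.

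\section{A Shared-Agent Model}

We first recall the notions of \cite{kong,ks}. All random variables take finitely many values, logarithms are to base $2$, and $\tv$ is total variation distance.

\paragraph{Information Structure and Histories} An information structure $\theta$ is a joint distribution of signals $\mathbf X=(X_1,\dots,X_n)$ and a target $W$. Agent $i$ observes $X_i$. A \emph{stimulus} is a realization $\mathbf x$ of positive probability. A \emph{history} $h$ is an event $\{X_1\in B_1,\dots,X_n\in B_n\}$ of positive probability. These hyperrectangles are exactly the states of public knowledge that deterministic protocols can produce. We write $\mathbf q_h$ and $\mathbf q_{\mathbf x}$ for the laws of $W$ given $h$ and given $\mathbf x$.

\begin{definition}[Consensus, Regret, Gestalt Complexity \cite{kong,ks}]
A history $h$ is an \emph{$\epsilon$-consensus} if $\mi(X_i;W|h)\le\epsilon$ for all $i$, and a \emph{perfect} (exact) consensus if this holds with $\epsilon=0$. Its \emph{regret} is $\mi(\mathbf X;W|h)$. A perfect consensus is \emph{false} if its regret is positive. The \emph{Gestalt complexity} $g(\theta,\epsilon)$ is the largest regret of an $\epsilon$-consensus.
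\end{definition}

\paragraph{Monostable = Zero Complexity} Call $\theta$ \emph{multistable} if some stimulus lies in two perfect consensuses $h,h'$ with $\mathbf q_h\ne\mathbf q_{h'}$, and \emph{monostable} otherwise. Each singleton $\{\mathbf x\}$ is a perfect consensus, and $h$ has zero regret exactly when $\mathbf q_h=\mathbf q_{\mathbf x}$ for all stimuli $\mathbf x\in h$. So $\theta$ is monostable if and only if $g(\theta,0)=0$.

\begin{definition}[Shared-Agent Product]
Let $\theta,\theta'$ both have $n$ agents. In $\theta\otimes\theta'$, we draw $(\mathbf X,W)\sim\theta$ and $(\mathbf X',W')\sim\theta'$ independently. Agent $i$ observes $(X_i,X_i')$, and the target is $(W,W')$. The product of $m$ copies of $\theta$ is $\theta^{\otimes m}$.
\end{definition}

The direct sum $\theta\oplus\theta'$ of \cite{kong} has the same random variables but $2n$ agents. All its histories are therefore products of histories, which is not the case in $\theta\otimes\theta'$. Product histories still give
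\begin{equation}\label{eq:super}
g(\theta\otimes\theta',\epsilon+\epsilon')\ge g(\theta,\epsilon)+g(\theta',\epsilon').
\end{equation}
Thus $g(\theta^{\otimes m},\epsilon)$ is nondecreasing in $m$, and $\lim_m g(\theta^{\otimes m},0)/m$ exists.

\paragraph{Substitutes} If the signals of $\theta$ are independent given $W$, the same is true in $\theta^{\otimes m}$. The subadditivity proved in \cite{ks} then gives $g(\theta^{\otimes m},\epsilon)\le n\epsilon$ for every $m$. In general, the gap in \eqref{eq:super} can be arbitrarily large.

\begin{example}[Monostable $\otimes$ Monostable = Multistable]\label{ex:vn}
Let $p$ be prime. Let $X,Y$ be independent on $\{0,\dots,p-1\}$, each taking the value $x$ with probability proportional to $2^x$, and let $W=X+Y \bmod p$. If a perfect consensus allows two values of $X$, the conditional law of $Y$ is invariant under a nonzero shift. It is then uniform on $\Z_p$, which is impossible. The same holds with $X,Y$ exchanged, so $g(\theta,0)=0$. In two copies, let each agent announce that her two numbers sum to $p-1$. The first numbers become independent and uniform, and the first target determines the second. This is a perfect consensus with regret $\log p$.
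\end{example}

\section{Independent Signals + Randomization $\Rightarrow$ Direct Sum}

If agents may use private coins, a history is described by likelihoods $w_i(x_i)\in[0,1]$, and the posterior is proportional to $\theta(\mathbf x,\omega)\prod_i w_i(x_i)$. Call this a \emph{weighted history}. Let $\tilde g(\theta)\ge g(\theta,0)$ be the supremum of the regret over weighted histories that are perfect consensuses.

\begin{proposition}[Independent Signals $\Rightarrow$ Direct Sum]\label{prop:indep}
If the signals are mutually independent in $\theta$ and in $\theta'$, then $\tilde g(\theta\otimes\theta')=\tilde g(\theta)+\tilde g(\theta')$. For such $\theta$ with rational probabilities, it is decidable whether $\tilde g(\theta^{\otimes m})=0$ for all $m$.
\end{proposition}

The reason is that, with independent signals, a weighted history of the product projects to a weighted history of each factor.\footnote{Proofs that are not given in the main text are in the appendix.} With correlated signals this fails, because the agents can use the correlation in one copy to reshape another.

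\section{Correlated Signals $\Rightarrow$ Undecidability}

A \emph{Wang tile} is a unit square with a color on each edge. A \emph{tiling} by a finite nonempty set $T$ of tiles places a tile of $T$ at each site of $\Z^2$, without rotation, so that touching edges have equal colors. It is \emph{periodic of area $A$} if it is invariant under a subgroup of $\Z^2$ of finite index $A$. By compactness, $T$ tiles the plane if it tiles every finite square.

\begin{fact}[\cite{berger,gk}; see also \cite{bgg}]\label{fact:gk}
No decidable class of tile sets contains every tile set that does not tile the plane and excludes every tile set that has a periodic tiling.
\end{fact}

\begin{theorem}[Tiling $\Leftrightarrow$ False Consensus]\label{thm:main}
From a tile set $T$ one can compute an information structure $\theta_T$ with three agents, uniform on its support, whose target is a function of the signals with $25$ values, such that the following hold.
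\begin{enumerate}
\item For each $m\ge1$, the structure $\theta_T^{\otimes m}$ is multistable if and only if $T$ has a periodic tiling of area at most $2^m$. If $m_0$ is the least such $m$, then $g(\theta_T^{\otimes m},0)\ge\lfloor m/m_0\rfloor\log 25$ for all $m$.
\item If $T$ tiles the plane, then $g(\theta_T^{\otimes m},\epsilon)\to\infty$ as $m\to\infty$, for every $\epsilon>0$.
\item If $T$ does not tile the plane, there is $\epsilon_T>0$ such that $g(\theta_T^{\otimes m},\epsilon)\le2\epsilon$ for all $m\ge 1$ and all $0\le\epsilon\le\epsilon_T$.
\item For each $m\ge 1$, we have $\tilde g(\theta_T^{\otimes m})=0$ if and only if $g(\theta_T^{\otimes m},0)=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}[No Decidable Criterion]\label{cor:undec}
For information structures with three agents, a $25$-valued target and rational probabilities, each of the following properties is undecidable:
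\begin{itemize}
\item $\theta^{\otimes m}$ is monostable for every $m$;
\item $\tilde g(\theta^{\otimes m})=0$ for every $m$;
\item $\lim_m g(\theta^{\otimes m},0)/m=0$;
\item $\lim_{\epsilon\to0}\sup_m g(\theta^{\otimes m},\epsilon)=0$.
\end{itemize}
Moreover, no computable function of $\theta$ bounds the least $m$, when one exists, for which $\theta^{\otimes m}$ is multistable.
\end{corollary}

\begin{proof}
Each property holds for $\theta_T$ if $T$ does not tile the plane, and fails if $T$ has a periodic tiling. Apply Fact~\ref{fact:gk}. Monostability of one given power can be checked by listing its histories, so a computable bound would decide the first property.
\end{proof}

\paragraph{Typical Stimuli} The ambiguity in part 1 is not confined to rare stimuli. Cut the $m$ copies into blocks of length $m_0$, and fix a false consensus $h$ of one block. With probability tending to $1$, a positive fraction of the blocks of a random stimulus lie in $h$. Use $h$ on these blocks and reveal everything else. This gives a perfect consensus that contains the stimulus and has regret linear in $m$.

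\paragraph{Exact versus Approximate} Applied to the $11$ aperiodic tiles of Jeandel and Rao \cite{jr}, the construction below gives an explicit structure with signal spaces of sizes $880$, $880$ and $5$. All its powers are monostable, yet every positive tolerance $\epsilon$ allows unbounded regret.

\subsection{The Construction}

The agents are Xena, Yusuf and Zoe. Each holds a \emph{control} in $\Z_5$, called $a$, $b$ and $c$ respectively. Xena and Yusuf also hold \emph{records} $u$ and $v$. The controls determine the target, and the pair $(a,b)$ selects a test that the records must pass.

\paragraph{The Target} Let $\sigma$ be the permutation of $\Z_5$ that swaps $0$ and $1$ and fixes the other elements. Define the Latin squares
\[
M_0(a,b)=\sigma(b)-a,\qquad M_1(a,b)=b-\sigma(a),\qquad M_s(a,b)=b-a\quad(s=2,3,4),
\]
and let
\[
F(a,b,c)=\bigl(a+c,\;M_{a+c}(a,b)\bigr)\in\Z_5^2 .
\]

\begin{lemma}[Properties of the Target]\label{lem:F}\leavevmode
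\begin{description}
\item[Invertibility.] If any one argument is fixed, $F$ is a bijection from the other two onto $\Z_5^2$.
\item[All or nothing.] Let $a,b,c$ be random, with $(a,b)$ independent of $c$. If $F(a,b,c)$ is independent of each of $a$, $b$ and $c$, then $(a,b,c)$ is either constant or uniform on $\Z_5^3$.
\item[Rigidity.] If $\alpha,\beta,\gamma$ are permutations of $\Z_5$ and $F(\alpha(a),\beta(b),\gamma(c))$ is a function of $F(a,b,c)$ on $\Z_5^3$, then $\alpha,\beta,\gamma$ are the identity.
\end{description}
\end{lemma}

\paragraph{The Records} A record is an element $u=(u^\fo,u^\fe,u^\fn,u^\fd,\tau)$ of $\cU=\{0,1\}^4\times T$. Over many copies, the four bits are meant to spell the names of a site and of its east, north and northeast neighbors. We write $\mathrm{east}(u)$ for the east color of $\tau$, and similarly for the other edges. The tests are as follows.
\begin{center}
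\begin{tabular}{lll}
\toprule
$(a,b)$ & Test & Intended meaning\\
\midrule
$(1,1)$ & $u^\fo=v^\fo$ & same name\\
$(2,2)$ & $(u^\fe,u^\fd,\mathrm{east}(u))=(v^\fo,v^\fn,\mathrm{west}(v))$ & $v$ is east of $u$\\
$(3,3)$ & $(u^\fn,u^\fd,\mathrm{north}(u))=(v^\fo,v^\fe,\mathrm{south}(v))$ & $v$ is north of $u$\\
all others & $u=v$ & same record\\
\bottomrule
\end{tabular}
\end{center}
Every test equates a function of $u$ with a function of $v$. Describing a structure by keys and references in this way is familiar from the undecidability of functional and inclusion dependencies in databases \cite{mitchell,cv}.

\begin{definition}[The Structure $\theta_T$]
The signals $X=(a,u)$ and $Y=(b,v)$ are drawn uniformly from all pairs in $(\Z_5\times\cU)^2$ such that $u,v$ pass test $(a,b)$. The signal $Z=c$ is uniform on $\Z_5$ and independent of $(X,Y)$. The target is $W=F(a,b,c)$.
\end{definition}

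In $\theta_T^{\otimes m}$ we use the same letters for strings of length $m$, and a subscript $t$ for the $t$-th copy. For a history $h$, let $D(h)\subseteq\Z_5^m$ be Zoe's side of the hyperrectangle. Given $h$, the string $c$ is uniform on $D(h)$ and independent of $(X,Y)$. Since $W$ is a function of the signals, the regret is $\en(W|h)$.

\subsection{Tiling $\Rightarrow$ False Consensus}

\begin{lemma}[Tiling $\Rightarrow$ False Consensus]\label{lem:complete}
If $T$ has a periodic tiling of area at most $2^m$, then $g(\theta_T^{\otimes m},0)\ge\log25$. If $T$ tiles the plane, then for every $\epsilon>0$ there is $m$ with $g(\theta_T^{\otimes m},\epsilon)\ge\log25-\epsilon$.
\end{lemma}

Each agent announces that her control is the same in all copies. Xena and Yusuf also announce that their records describe a site of the tiling. Every site has exactly one partner under each test, so a record says nothing about which test was selected.

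\subsection{False Consensus $\Rightarrow$ Tiling}

The converse must handle arbitrary hyperrectangles, in which different copies may run different tests. Let
\[
J(h)=\mi(X;W|h)+\mi(Y;W|h)+\mi(Z;W|h).
\]
One case is immediate. If $|D(h)|=1$, then $W$ and $(a,b)$ determine each other given $h$, so
\begin{equation}\label{eq:easy}
\en(W|h)\le\en(a|h)+\en(b|h)=\mi(a;W|h)+\mi(b;W|h)\le\mi(X;W|h)+\mi(Y;W|h).
\end{equation}
When $|D(h)|\ge2$ and $J(h)$ is small, we extract a set of copies that all run the same test.

\begin{definition}[Balanced Law]
Let $U$ be the uniform law on $\Z_5$. A \emph{$\delta$-balanced law of length $\ell\ge1$} is a law of $(i,u,j,v)\in(\Z_5\times\cU^\ell)^2$ of the form
\begin{equation}\label{eq:form}
\Pr[i,u,j,v]=P_i(u)\,Q_j(v)\cdot\mathbf 1[\,u_t,v_t\text{ pass test }(i,j)\text{ for all }t\le\ell\,]
\end{equation}
with $P_i,Q_j\ge0$, such that
\[
\E\,\tv\bigl(\law(j\,|\,i,u),U\bigr)+\E\,\tv\bigl(\law(i\,|\,j,v),U\bigr)\le\delta .
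\]
\end{definition}

\begin{lemma}[Consensus $\Rightarrow$ Balanced Law]\label{lem:sync}
There are $\epsilon_0>0$ and a function $\delta(\epsilon)$, both independent of $T$ and $m$, with $\lim_{\epsilon\to0}\delta(\epsilon)=\delta(0)=0$, such that the following holds. If $\theta_T^{\otimes m}$ has a history $h$ with $|D(h)|\ge2$ and $J(h)\le\epsilon\le\epsilon_0$, then there is a $\delta(\epsilon)$-balanced law of length at most $m$. For $\epsilon=0$ this also holds for weighted histories, with $D(h)$ the support of $c$.
\end{lemma}

By invertibility, revealing the controls of one copy does not increase $J$ on average. We reveal as much as possible while leaving Zoe at least two strings. The all-or-nothing property shows that exactly five strings remain. Rigidity then forces all the copies whose controls still vary to have the same controls.

\begin{lemma}[Balanced Law $\Rightarrow$ Tiling]\label{lem:tile}
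If there is a $0$-balanced law of length $\ell$, then $T$ has a periodic tiling of area at most $2^\ell$. For every $R$ there is $\delta_R>0$ such that, if there is a $\delta_R$-balanced law of any length, then $T$ tiles an $R\times R$ square.
\end{lemma}

Balance says that a string of records has about the same weight of partners under every test. Comparing ``same name'' with ``same record'' shows that names identify records. The other two tests then supply east and north neighbors, and the field $u^\fd$ makes the two moves commute.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:easy}, a perfect consensus of $\theta_T^{\otimes m}$ with positive regret, weighted or not, has $|D(h)|\ge2$. Lemmas~\ref{lem:sync} and~\ref{lem:tile} then give a periodic tiling of area at most $2^m$. Together with Lemma~\ref{lem:complete} and \eqref{eq:super}, this proves parts 1 and 4.

For part 2, fix $k$ and apply Lemma~\ref{lem:complete} with tolerance $\epsilon/k$ to obtain $m$. By \eqref{eq:super}, $g(\theta_T^{\otimes m'},\epsilon)\ge k\log25-\epsilon$ for all $m'\ge km$.

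For part 3, choose $R$ such that $T$ does not tile an $R\times R$ square. Choose $\epsilon_T>0$ with $3\epsilon_T\le\epsilon_0$ and $\delta(3\epsilon_T)\le\delta_R$. An $\epsilon$-consensus $h$ with $\epsilon\le\epsilon_T$ has $J(h)\le3\epsilon_T$, so Lemmas~\ref{lem:sync} and~\ref{lem:tile} force $|D(h)|=1$. By \eqref{eq:easy}, its regret is at most $2\epsilon$.
\end{proof}

\section{Conclusion and Discussion}

The direct-sum property of Gestalt complexity depends on who observes the stimuli. With separate agents, one copy determines the complexity of all powers. With shared agents and correlated signals, independent copies can together encode a tiling, and whether they ever become ambiguous is undecidable. Sufficient conditions such as substitutes can be weakened, but no decidable condition describes exactly when agreement implies accuracy for any number of copies.

Our construction has three agents, a $25$-valued target, and a prior under which some combinations of signals are impossible. We do not know whether undecidability persists for two agents, for a binary target, or for priors of full support. Our approximate result concerns the limit $\epsilon\to0$, and the problem with a prescribed $\epsilon>0$ remains open. Finally, Gestalt complexity is a worst case over all protocols. It would be interesting to know whether agents who pay for communication, as in \cite{kong}, have an incentive to enter the false consensuses that exist only across copies.

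\appendix

\section{Proof of Proposition~\ref{prop:indep}}

Products of weighted histories give $\tilde g(\theta\otimes\theta')\ge\tilde g(\theta)+\tilde g(\theta')$. Conversely, work under a weighted perfect consensus of $\theta\otimes\theta'$. The pairs $(X_i,X_i')$ are still independent across agents, and the law of $(W,W')$ given all signals is still $\mathbf q_{\mathbf x}\otimes\mathbf q_{\mathbf x'}$. So the law of $(\mathbf X,W)$ is that of a weighted history of $\theta$: take $w_i$ proportional to the ratio of the new law of $X_i$ to its prior law. This history is a perfect consensus because $\mi(X_i;W)\le\mi(X_i,X_i';W,W')=0$. The same holds for $(\mathbf X',W')$. The regret is therefore
\[
\en(W,W')-\en(W|\mathbf X)-\en(W'|\mathbf X')\le\mi(\mathbf X;W)+\mi(\mathbf X';W')\le\tilde g(\theta)+\tilde g(\theta').
\]
In particular $\tilde g(\theta^{\otimes m})=m\,\tilde g(\theta)$. Finally, $\tilde g(\theta)>0$ says that some weights make each $X_i$ independent of $W$ while $\mathbf X$ is not. This is a first-order sentence over the reals, so it is decidable \cite{tarski}. \qed

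\section{Proof of Lemma~\ref{lem:F}}

Let $\cP_s$ be the partition of $\Z_5^2$ into the level sets of $M_s$. Each class has five elements. If $(a,b)$ and $(a',b')$ lie in one class of $\cP_s$, then $F(a,b,s-a)=F(a',b',s-a')$.

\paragraph{Invertibility} Given $s=a+c$, each of $a,c$ determines the other. Given $s$ and $M_s(a,b)$, each of $a,b$ determines the other. So $F(a,b,c)$ and any one argument determine all three. An injection between sets of size $25$ is a bijection.

\paragraph{All or Nothing} If $c$ is constant, then $a$ and $b$ are functions of $F(a,b,c)$ and are independent of it, so they are constant.

Suppose $c$ is not constant. Both $a$ and $a+c$ are independent of $c$, so the law of $a$ is invariant under a nonzero shift. Hence $a$ is uniform, and so is $a+c$. Since $a+c$ is independent of $a$, the variable $c$ is uniform too.

Let $\nu$ be the law of $(a,b)$. For any fixed $(a_0,b_0,c_0)$, invertibility and the independence assumptions give
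\[
\nu(a_0,b_0)=\Pr[F(a,b,c)=F(a_0,b_0,c_0)\mid c=c_0]=\Pr[F(a,b,c)=F(a_0,b_0,c_0)].
\]
So $\nu$ is constant on every class of every $\cP_s$. By $\cP_2$, we can write $\nu(a,b)=\varphi(b-a)$. The class $\{M_0=e\}$ contains $(2-e,2)$ and $(-e,1)$, so $\varphi(e)=\varphi(e+1)$ for all $e$. Thus $\nu$ is uniform.

\paragraph{Rigidity} If $a+c=a'+c'$, there are $b,b'$ with $F(a,b,c)=F(a',b',c')$. Hence $\alpha(a)+\gamma(c)=\pi(a+c)$ for some function $\pi$. It follows that $\alpha(a+1)-\alpha(a)=\gamma(c+1)-\gamma(c)$ for all $a,c$. Call this common value $\lambda\neq0$. Then
\[
\alpha(a)=\lambda a+a_0,\qquad\gamma(c)=\lambda c+c_0,\qquad\pi(s)=\lambda s+a_0+c_0 .
\]
By hypothesis, the bijection $(\alpha,\beta)$ of $\Z_5^2$ maps each class of $\cP_s$ into, and hence onto, a class of $\cP_{\pi(s)}$. Since $\pi$ is a permutation, some $s\in\{2,3,4\}$ has $\pi(s)\in\{2,3,4\}$. So $\beta(b)-\alpha(a)$ is a function of $b-a$, and setting $a=b$ gives $\beta(b)=\lambda b+b_0$. In particular, conjugation by $(\alpha,\beta)$ preserves the group of translations in $a$ and the group of translations in $b$.

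Translations in $a$ permute the classes of $\cP_0$. A translation in $b$ by $r\ne0$ does not. Indeed, if it mapped the class $\{a=\sigma(b)\}$ to a class, then $\sigma(b+r)-\sigma(b)$ would be constant and $\sigma$ would be affine. But $\sigma$ has three fixed points and is not the identity. Symmetrically, $\cP_1$ is preserved by translations in $b$ and by no nonzero translation in $a$. The partition $\cP_2=\cP_3=\cP_4$ is preserved by both kinds.

These symmetries distinguish the three partitions, so $\pi(0)=0$ and $\pi(1)=1$. Thus $\lambda=1$ and $c_0=-a_0$. The translation by $(a_0,b_0)$ now preserves both $\cP_0$ and $\cP_1$, which forces $b_0=0$ and $a_0=0$. \qed

\section{Proof of Lemma~\ref{lem:complete}}

Suppose a tiling is invariant under a subgroup $L$ of index at most $2^m$. Give the sites of $\Z^2/L$ distinct names in $\{0,1\}^m$. For a site $z$, let $r(z)\in\cU^m$ be the string whose four binary fields spell the names of $z$, $z+(1,0)$, $z+(0,1)$ and $z+(1,1)$, and whose tile in every copy is the tile at $z$. Write $\bar\imath$ for the constant string $(i,\dots,i)$. Let $h$ be the history
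\[
X,Y\in\{(\bar\imath,r(z)): i\in\Z_5,\ z\in\Z^2/L\},\qquad Z\in\{\bar\imath:i\in\Z_5\}.
\]
The strings $r(z),r(z')$ pass test $(2,2)$ in all copies exactly when $z'=z+(1,0)$. They pass test $(3,3)$ exactly when $z'=z+(0,1)$, and any other test exactly when $z'=z$. So each test defines a perfect matching of the sites.

Given $h$, all passing pairs $(X,Y)$ are equally likely. Hence, given any one agent's signal, the other two controls are uniform on their $25$ possible values. By invertibility, $W$ is then uniform on the $25$ constant strings. Thus $h$ is a perfect consensus with regret $\log25$.

Now suppose only that $T$ tiles the plane. Take $2^m\ge(R+1)^2$, name the sites of $\{0,\dots,R\}^2$, and define $h$ as above using $z\in\{0,\dots,R-1\}^2$. Tests $(2,2)$ and $(3,3)$ have $R(R-1)$ passing pairs each, and every other test has $R^2$. Therefore $\en(W|Z,h)=\en(a,b|h)\to\log25$ as $R\to\infty$. With probability $1-O(1/R)$, Xena's site is not on the boundary of the square, and then her posterior for $W$ is uniform on $25$ strings. The same holds for Yusuf. So $\en(W|X,h)$ and $\en(W|Y,h)$ also tend to $\log25$. Since $\en(W|h)\le\log25$, we get $J(h)\to0$ and $\en(W|h)\to\log25$. \qed

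\section{Proof of Lemma~\ref{lem:sync}}

In this proof, $o(1)$ denotes a quantity whose absolute value is bounded by a function of $\epsilon$ alone that is $0$ at $\epsilon=0$ and tends to $0$ as $\epsilon\to0$. The bound never depends on $m$, $T$ or $h$. We decrease the absolute constant $\epsilon_0\le1$ finitely many times.

Among the histories of $\theta_T^{\otimes m}$ with $|D(h)|\ge2$ and $J(h)\le\epsilon$, choose one with $|D(h)|$ least, and write $D=D(h)$. All probabilities and information quantities are conditional on $h$ unless stated otherwise.

\paragraph{Step 1: Each Copy Is Idle or Active} For every $t$, the pair $(a_t,b_t)$ is independent of $c_t$, and
\[
\mi(a_t;W_t)+\mi(b_t;W_t)+\mi(c_t;W_t)\le J(h)\le\epsilon .
\]
The laws on $\Z_5^3$ with this independence property form a compact set, on which the left side is continuous. By the all-or-nothing property, it vanishes only at point masses and at the uniform law. So the law of $(a_t,b_t,c_t)$ is within $o(1)$, in total variation, of a point mass or of the uniform law. Call copy $t$ \emph{idle} in the first case and \emph{active} in the second. We take $\epsilon_0$ so small that the distance is at most $0.01$.

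Suppose $t$ is idle, with most likely controls $(a^*,b^*,c^*)$. The event $a_t+c_t=a^*+c^*$ is determined by $W_t$ and has probability at least $0.99$. Given any value of $c_t$ other than $c^*$, it requires $a_t\ne a^*$, so it has conditional probability at most $0.01$. By Pinsker's inequality,
\begin{equation}\label{eq:idle}
\mi(c_t;W_t)\ge2(0.98)^2\Pr[c_t\ne c^*]\ge\Pr[c_t\ne c^*].
\end{equation}

\paragraph{Step 2: Zoe Has Five Strings} Fix a copy $t$ such that $c_t$ is not constant on $D$. One exists because $|D|\ge2$. Let $\Phi=(a_t,b_t,c_t)$. For each value $\phi$ of positive probability, $h_\phi=h\cap\{\Phi=\phi\}$ is a history. Its set $D(h_\phi)$ consists of the strings of $D$ with the prescribed $c_t$, and is a proper subset of $D$. By minimality,
\begin{equation}\label{eq:min}
|D(h_\phi)|\ge2\quad\Longrightarrow\quad J(h_\phi)>\epsilon .
\end{equation}
Since $c_t$ is a function of $Z$, the chain rule gives
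\[
\mi(Z;W)=\mi(Z;W_t)+\mi(Z;W|W_t)\ge\mi(c_t;W_t)+\mi(Z;W|W_t,c_t).
\]
By invertibility, $(W_t,c_t)$ and $\Phi$ determine each other, so the last term equals $\mi(Z;W|\Phi)$. The same argument with $a_t$ and $b_t$ gives $\mi(X;W)\ge\mi(X;W|\Phi)$ and $\mi(Y;W)\ge\mi(Y;W|\Phi)$. Adding the three inequalities,\footnote{This is analogous to the fibring inequality of entropic sumset theory; see \cite[Section 4]{ggmt}.}
\begin{equation}\label{eq:fibre}
\epsilon\ge J(h)\ge\mi(c_t;W_t)+\sum_\phi\Pr[\Phi=\phi]\,J(h_\phi).
\end{equation}

Suppose $t$ is idle, and let $q=\Pr[c_t\ne c^*]\in(0,0.01]$. Since $c$ is uniform on $D$, at least $99$ strings of $D$ have $c_t=c^*$. By \eqref{eq:idle} and \eqref{eq:min}, the right side of \eqref{eq:fibre} is strictly larger than $q+(1-q)\epsilon\ge\epsilon$. This is a contradiction.

So $t$ is active, and each of the five values of $c_t$ is taken by at least $0.19|D|$ strings. By \eqref{eq:min} and \eqref{eq:fibre}, some value is taken by exactly one string. Hence $|D|=5$, and $c_t$ determines $c$.

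For weighted histories and $\epsilon=0$, we minimize over weighted histories and reach the same conclusion directly. Since $c_t$ is not constant, $\Phi$ is exactly uniform. By \eqref{eq:fibre}, every $J(h_\phi)$ is $0$, so by \eqref{eq:min} every $D(h_\phi)$ is a singleton. Thus $c$ is again uniform on five strings and is determined by $c_t$. The remaining steps apply to both kinds of history.

\paragraph{Step 3: The Active Copies Have the Same Controls} Renumber the copies so that the copy of Step 2 is the first, and write $(i,j,k)=(a_1,b_1,c_1)$. Invertibility in every copy, together with the independence of $c$ from $(a,b)$, gives
\[
\en(W|a)=\en(b|a)+\en(c),\qquad \en(W|b)=\en(a|b)+\en(c),\qquad \en(W|c)=\en(a,b).
\]
Hence $\en(a)-\en(c)=\mi(a;W)-\mi(c;W)\le\epsilon$, and similarly for $b$. Since $\en(c)=\log5$,
\[
\en(a),\en(b)\le\log5+\epsilon,\qquad\en(W)=\en(a,b)+\mi(c;W)\le\log25+3\epsilon .
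\]
The first copy is active, so $\en(i)$ and $\en(j)$ are $\log5-o(1)$, and $\en(W_1)=\log25-o(1)$. Therefore $\en(a|i)$, $\en(b|j)$ and $\en(W|W_1)$ are all $o(1)$.

The best guess of a random variable $A$ from $B$ succeeds with probability at least $2^{-\en(A|B)}$, whatever the sizes of the alphabets. So there are string-valued functions $\alpha,\beta,\gamma,\Theta$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:event}
a=\alpha(i),\qquad b=\beta(j),\qquad c=\gamma(k),\qquad W=\Theta(F(i,j,k)).
\end{equation}
Each value of $(i,j,k)$ has probability at least $1/125-o(1)$. For small $\epsilon_0$, each value therefore occurs together with \eqref{eq:event}, and so
\[
F(\alpha_t(i),\beta_t(j),\gamma_t(k))=\Theta_t(F(i,j,k))\qquad\text{for all }t\text{ and all }(i,j,k)\in\Z_5^3 .
\]
We may assume that \eqref{eq:event} fails with probability at most $0.01$. If $t$ is active, each of $a_t,b_t,c_t$ takes every value with probability at least $0.19$. So $\alpha_t,\beta_t,\gamma_t$ are onto, and by rigidity they are the identity. If $t$ is idle, then $(a_t,b_t)$ takes one value with probability at least $0.99$, while every value of $i$ and of $j$ has probability at least $0.19$. So $\alpha_t$ and $\beta_t$ are constant.

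\paragraph{Step 4: Removing the Idle Copies} Consider
\[
\Delta=\E\,\tv(\law(j|X),U)+\E\,\tv(\law(i|Y),U).
\]
Since $\mi(X;W_1)\le\epsilon$, Pinsker's inequality shows that $\law(W_1|X)$ is on average within $o(1)$ of $\law(W_1)$, which is within $o(1)$ of uniform. Given $X$, the pair $(j,k)$ is the image of $W_1$ under a bijection. So the first term of $\Delta$ is $o(1)$. The same argument bounds the second term.

We now modify the law of $(X,Y)$ three times, keeping $\Delta=o(1)$.

First, condition on the event $G=\{a=\alpha(i)\}\cap\{b=\beta(j)\}$, which restricts $X$ and $Y$ separately. The first term of $\Delta$ equals $\tv(\law(X,j),\law(X)\otimes U)$, so it changes by at most $2(1-\Pr[G])=o(1)$. So does the second. On $G$, every active copy runs test $(i,j)$, and every idle copy runs a fixed test.

Second, recall that each test equates a function of $u_t$ with a function of $v_t$. Let $\xi$ be the list of these common values over the idle copies. It is a function of $X$ alone, and also of $Y$ alone. So conditioning on $\xi$ changes neither $\law(j|X)$ nor $\law(i|Y)$, and $\Delta$ is the average of its conditional values. Condition on a value of $\xi$ for which $\Delta$ is at most this average. This again restricts $X$ and $Y$ separately, and the idle tests now hold automatically.

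Third, delete the idle copies. Thus $X$ is replaced by $(i,u)$ and $Y$ by $(j,v)$, where $u,v$ now list only the records of the $\ell\ge1$ active copies. By convexity, $\Delta$ does not increase.

The only remaining link between $X$ and $Y$ is test $(i,j)$ on the active copies. So the resulting law has the form \eqref{eq:form}. Up to normalization, $P_i(u)$ is the number (or total weight) of Xena's remaining signals that reduce to $(i,u)$, and $Q_j(v)$ is defined in the same way for Yusuf. This law is $o(1)$-balanced. \qed

\section{Proof of Lemma~\ref{lem:tile}}

Fix a $\delta$-balanced law of length $\ell$, with $\delta$ small. Here $o(1)$ is bounded by a function of $\delta$ alone that is $0$ at $\delta=0$ and tends to $0$ as $\delta\to0$. For $u\in\cU^\ell$, the fields $u^\fo,u^\fe,u^\fn,u^\fd$ lie in $\{0,1\}^\ell$. We call $u^\fo$ the \emph{name} of $u$.

\paragraph{Step 1: A Common Marginal} Balance implies that $(i,j)$ is within $o(1)$ of uniform. Let $\mu_{ij}$ be the law of $(u,v)$ given $(i,j)$. The law of $(i,u,j)$ is within $\delta$ of $\law(i,u)\otimes U$. So for every $j$, the $u$-marginal of $\mu_{ij}$ is within $o(1)$ of $\law(u|i)$. Similarly, for every $i$, the $v$-marginal of $\mu_{ij}$ is within $o(1)$ of $\law(v|j)$.

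If $i=0$ or $j=0$, the test is $u=v$, so the two marginals of $\mu_{ij}$ coincide. Let $\rho$ be the common marginal of $\mu_{00}$. Passing through $\mu_{i0}$ and $\mu_{0j}$, we see that every $\law(u|i)$, every $\law(v|j)$, and both marginals of every $\mu_{ij}$ are within $o(1)$ of $\rho$.

\paragraph{Step 2: Names Identify Records} Let $\Lambda(v)=\sum_{u:\,u^\fo=v^\fo}P_1(u)$. By \eqref{eq:form}, wherever the ratios are defined,
\[
\frac{\Pr[i=1\mid j=0,v]}{\Pr[i=0\mid j=0,v]}=\frac{P_1(v)}{P_0(v)},
\qquad
\frac{\Pr[i=1\mid j=1,v]}{\Pr[i=0\mid j=1,v]}=\frac{\Lambda(v)}{P_0(v)} .
\]
By Markov's inequality, $\law(i|j,v)$ is within $\sqrt\delta$ of $U$ with probability at least $1-\sqrt\delta$. By Step 1, both ratios are therefore defined and equal to $1+o(1)$ for all $v$ outside a set of $\rho$-measure $o(1)$. For these $v$,
\[
\mu_{11}(u=v\mid v)=\frac{P_1(v)}{\Lambda(v)}=1-o(1).
\]
Hence $\mu_{11}(u=v)=1-o(1)$.

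Under $\mu_{11}$, the strings $u$ and $v$ are independent given their common name. For each name of positive probability, choose a most likely $u$ with that name, and let $S$ be the set of chosen strings. Given a name, the probability that $u=v$ is at most the probability that $u$ is the chosen string. So $\mu_{11}(u\in S)=1-o(1)$, and thus $\rho(S)=1-o(1)$. Distinct elements of $S$ have distinct names, so $|S|\le2^\ell$.

\paragraph{Step 3: Two Commuting Moves} For $u\in S$, at most one $v\in S$ passes test $(2,2)$ with $u$, because the test prescribes the name of $v$. Call it $Eu$ when it exists. Define $Nu$ in the same way from test $(3,3)$. Whenever $ENu$ and $NEu$ are both defined, the tests give
\[
(ENu)^\fo=(Nu)^\fe=u^\fd=(Eu)^\fn=(NEu)^\fo ,
\]
so $ENu=NEu$. Let $\tau(u)$ be the tile in the first position of $u$. The tests also say that $\tau(Eu)$ fits to the east of $\tau(u)$, and that $\tau(Nu)$ fits to the north of $\tau(u)$.

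Under $\mu_{22}$, with probability $1-o(1)$ both $u$ and $v$ lie in $S$, and then $v=Eu$. Both marginals of $\mu_{22}$ are within $o(1)$ of $\rho$. So for every $A\subseteq S$,
\begin{equation}\label{eq:push}
\rho\{u\in S: Eu\text{ is defined and lies in }A\}\ge\rho(A)-o(1).
\end{equation}
The same holds for $N$.

\paragraph{Step 4: The Tiling} Let $S_0=S$, and let $S_{r+1}$ be the set of $u\in S$ for which $Eu$ and $Nu$ are defined and lie in $S_r$. Every word of length at most $r$ in $E$ and $N$ is defined on $S_r$. By \eqref{eq:push},
\[
1-\rho(S_{r+1})\le2\bigl(1-\rho(S_r)\bigr)+o(1).
\]
So $S_{2R}$ is nonempty once $\delta$ is at most some $\delta_R>0$ that depends only on $R$. Take $u\in S_{2R}$, and place $\tau(E^xN^yu)$ at $(x,y)$ for $0\le x,y<R$. Horizontal neighbors match by the definition of $E$. Vertical neighbors match because $E^xN^{y+1}u=NE^xN^yu$. This tiles the square.

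If $\delta=0$, every error term vanishes and $S$ is the support of $\rho$. By \eqref{eq:push}, the maps $E$ and $N$ are defined on all of $S$ and are onto. They are therefore commuting permutations of $S$. For any $u\in S$, the map $(x,y)\mapsto\tau(E^xN^yu)$ tiles $\Z^2$. This tiling is invariant under the stabilizer of $u$, which has index at most $|S|\le2^\ell$. \qed

\end{document}
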